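# Error estimates for the discretized Scholtes relaxation of optimal control problems with terminal complementarity constraints, for almost every initial state

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider control-affine optimal control problems with quadratic control cost, convex control constraints, and terminal complementarity constraints. The dynamics and the running cost are smooth, and the terminal data have locally Lipschitz gradients. The problem is relaxed by Scholtes' method with parameter $\theta$ and discretized with step size $h$. Under MPCC-MFCQ, we prove for almost every initial state that all discrete KKT points whose states and adjoints obey a fixed bound lie within $O(h^\kappa+\sqrt\theta)$ of a finite set of C-stationary points. Here, $\kappa=2$ for the trapezoidal rule with polyhedral control constraints. Without control constraints, Runge–Kutta schemes with positive weights attain their full order for optimal control. No second-order condition, strict complementarity, controllability, or coupling of $h$ and $\theta$ is required. For real-analytic terminal constraints, a corresponding estimate in terms of a computable gap holds without any constraint qualification. Examples show that the rate $\sqrt\theta$ is sharp, that exceptional initial states occur, and that Hölder continuous gradients do not suffice.

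**Keywords** Complementarity-constrained programming · Discretization · Error estimates · Optimal control · Relaxation

**Mathematics Subject Classification** 49M20 · 49M25 · 90C31 · 90C33

## 1 Introduction

Fix $T>0$ and index sets $\mathcal L:=\{1,\dots,l\}$ and $\mathcal K:=\{1,\dots,k\}$. For an initial state $\mathbf x_0\in\mathbb R^n$, we study the problem

$$\begin{aligned} f(x(T))+\int_0^T L(t,x(t),u(t))\,\mathrm dt&\to\min_{x,u}\\ \dot x(t)=F(t,x(t),u(t)),\quad u(t)&\in U&&\text{a.e. on }(0,T)\\ x(0)&=\mathbf x_0\\ g_i(x(T))&\le0&&i\in\mathcal L\\ 0\le G_j(x(T))\perp H_j(x(T))&\ge0&&j\in\mathcal K,\end{aligned}\tag{OCTCC}$$

where

$$F(t,x,u):=F_0(t,x)+F_1(t,x)u,\qquad L(t,x,u):=\ell(t,x)+\tfrac\sigma2|u-\mathbf u_{\mathrm d}(t,x)|^2 .$$

The set defined by the terminal constraints is denoted by $K\subset\mathbb R^n$. The following hypotheses are in force throughout.

**Assumption 1.1** The set $U\subset\mathbb R^m$ is nonempty, closed, and convex, and $\sigma>0$. The maps $F_0,F_1,\ell,\mathbf u_{\mathrm d}$ and their derivatives w.r.t. $x$ are continuous, and they are locally Lipschitz in $x$, uniformly in $t\in[0,T]$. The functions $f,g_i,G_j,H_j$ have locally Lipschitz gradients.

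We speak of the *linear model* if $F=\mathbf Ax+\mathbf Bu$ is controllable, $\ell=\frac12|x-\mathbf x_{\mathrm d}(t)|^2$, $\mathbf u_{\mathrm d}$ depends only on $t$, $U=\mathbb R^m$, $f$ is bounded from below, and $K\ne\varnothing$.

Benita and Mehlitz derived optimality conditions for terminal complementarity constraints in [2]. In [3], they applied the relaxation $G_jH_j\le\theta$ of Scholtes [20] to the linear model. Assuming MPCC-MFCQ, they showed that Karush–Kuhn–Tucker (KKT) points with bounded controls converge along subsequences to Clarke-stationary (C-stationary) points. Their computations use the trapezoidal rule. They left error estimates open and named the nonconvexity of the terminal constraints as the obstacle.

We solve this problem for almost every initial state, and we allow nonlinear dynamics and control constraints. Suppose that the dynamics and the running cost are smooth and that MPCC-MFCQ holds on $K$. Our main result, Theorem 4.1, states that *every* KKT point of the discretized relaxation with bounded states and adjoints satisfies

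$$\text{error}\le C\big(h^\kappa+\theta|\xi|_1\big)\le C'\big(h^\kappa+\sqrt\theta\big).$$

Here, $\xi$ is the multiplier of the relaxed constraints, $\kappa$ is the order of the scheme specified in Sect. 4.1, and the error is the distance to a finite set of C-stationary points. The computable quantity $\theta|\xi|_1$ also bounds the error from below, up to a constant. If $g,G,H$ are real-analytic, the first inequality holds without any constraint qualification, although the limits then need not be C-stationary. All constants may depend on $\mathbf x_0$.

The earlier estimates known to us are of a different kind. Convergence orders for direct discretizations are obtained near one solution that satisfies a coercivity condition, see [6,10,16]. For terminal linear complementarity constraints, Luo and Chen [15] prove convergence of global solutions under the implicit Euler scheme and estimate the error of the optimal *value*. For finite-dimensional mathematical programs with complementarity constraints (MPCCs), the convergence theorem under MPCC-MFCQ in [11] has no rate. Ralph and Wright [18] obtain rates for suitably chosen minimizers near a strongly stationary point that satisfies a second-order sufficient condition. Lämmel and Shikhman [13] trace KKT points near nondegenerate C-stationary points. Their hypotheses include MPCC-LICQ and are generic if the constraint functions may be perturbed. In contrast, we keep all constraint functions fixed, vary only $\mathbf x_0$, and treat saddle points as well as minimizers.

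The proof has three steps. First, a discrete KKT point is close to an exact one for a slightly different initial state. Second, its terminal state and adjoint are close to an $n$-dimensional subset of $\mathbb R^{2n}$, at a distance that is linear in the complementarity gap. Third, backward shooting maps this set to the initial states in a Lipschitz way, so the area formula provides stability almost everywhere. The third step is in the tradition of Sard-type arguments for nonlinear programs [22], for conjugate points [5], and for mappings with small graphs [8].

Section 2 collects notation and tools. Section 3 estimates the relaxation error. Section 4 treats the discretization and gives three examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum norm, and $\|\cdot\|$ for the maximum norm on $[0,T]$. For sequences, $a^r=O(b^r)$ means $|a^r|\le Cb^r$ for some $C$ and all large $r$. A subset of $\mathbb R^{2n}$ is *negligible* if its $n$-dimensional Hausdorff measure is zero. Rademacher's theorem, the area formula, and Lebesgue's density theorem can be found in [9].

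Let $\mathcal H(t,x,p,u):=L(t,x,u)+p\cdot F(t,x,u)$. Its unique minimizer over $u\in U$ is

$$u^*(t,x,p):=\Pi_U\big(\mathbf u_{\mathrm d}(t,x)-\sigma^{-1}F_1(t,x)^\top p\big),$$

where $\Pi_U$ is the projection onto $U$. With $y=(x,p)$, the state and adjoint equations become

$$\dot y=V(t,y),\qquad V:=(F,-\nabla_x\mathcal H)\big|_{u=u^*(t,y)}.\tag{1}$$

The field $V$ is continuous and locally Lipschitz in $y$, uniformly in $t$. A *trajectory* is a solution of (1) on $[0,T]$, with arbitrary initial value. Its control is $u^*(\cdot,y(\cdot))$, and its *terminal pair* is

$$w=(z,q):=\big(x(T),\,p(T)-\nabla f(x(T))\big).$$

The terminal pairs of all trajectories form an open set $D\subset\mathbb R^{2n}$, and a trajectory depends locally Lipschitz continuously on its terminal pair. In particular, the *shooting map* $\Psi\colon D\to\mathbb R^n$, $\Psi(w):=x(0)$, is locally Lipschitz. By the Arzelà–Ascoli theorem, every bounded sequence of trajectories has a subsequence converging uniformly to a trajectory.

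We collect the constraint functions in $c:=(g,-G,-H)\colon\mathbb R^n\to\mathbb R^d$, where $d:=l+2k$. For $\eta=(\lambda,\mu,\nu)\in\mathbb R^d$, set

$$\nabla c(z)\eta:=\sum_{i=1}^d\eta_i\nabla c_i(z),\qquad \rho(z,\eta):=\sum_{i=1}^d|\eta_ic_i(z)|.$$

We call $\rho$ the *gap*. It is the quantity used in the complementary approximate KKT condition of [1].

The remaining tools are needed only for analytic constraints. *Definable* means globally subanalytic. We use the standard properties of this class, see [7]: stability under first-order formulas, definable choice, analytic cell decomposition, and Puiseux expansions in one variable. Restrictions of real-analytic functions on $\mathbb R^n$ to balls are definable.

**Lemma 2.1** *Let $Y\subset\mathbb R^j$ be open and definable. Let $\mathcal A(v,t)$, $(v,t)\in Y\times(0,1)$, be a definable family of subsets of a fixed ball such that, for each $v$, $\mathcal A(v,t)\neq\varnothing$ for all small $t$. Then, for almost every $\bar v\in Y$, there are a neighborhood $Y'$ of $\bar v$, some $\tau_0>0$, an integer $M\ge1$, and an analytic map $\zeta$ on $Y'\times(-\tau_0,\tau_0)$ with*

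$$\zeta(v,\tau)\in\mathcal A(v,\tau^M)\quad\text{whenever }\tau>0.$$

***Proof*** Take a definable selection. By cell decomposition, almost every $\bar v$ has a neighborhood $Y''$ such that the selection is defined and analytic on $Y''\times(0,t_0)$ for some $t_0>0$. Now apply Pawłucki's Puiseux theorem with parameters [17]. It states that, after a substitution $t=\tau^M$, a bounded definable analytic map on such a set extends analytically across $\tau=0$ near all points outside a nowhere dense subanalytic subset of $Y''$. □

For $j=0$, this is the curve selection lemma.

## 3 Error estimates for Scholtes' relaxation

For $\theta>0$, let (OCTCC($\theta$)) be the problem obtained by replacing $K$ with

$$K_\theta:=\{z\mid g(z)\le0,\ G(z)\ge0,\ H(z)\ge0,\ G_j(z)H_j(z)\le\theta\ \ (j\in\mathcal K)\}.$$

**Definition 3.1** Let $z\in K_\theta$. A *$\theta$-multiplier* of $(z,q)$ is a tuple $(\lambda,\alpha,\beta,\xi)\ge0$ of multipliers for the four groups of constraints of $K_\theta$ which vanishes on inactive constraints and satisfies $q=\nabla c(z)\eta$, where

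$$\eta:=(\lambda,\mu,\nu),\qquad\mu_j:=\alpha_j-\xi_jH_j(z),\qquad\nu_j:=\beta_j-\xi_jG_j(z).$$

Let $\Lambda_\theta$ be the set of pairs having a $\theta$-multiplier. Let $\Lambda_0$ be the closed set of all limits of sequences $w^r\in\Lambda_{\theta^r}$ with $\theta^r\downarrow0$.

A *$\theta$-trajectory* is a trajectory with terminal pair in $\Lambda_\theta$. A *limit extremal* is a trajectory with $x(0)=\mathbf x_0$ and terminal pair in $\Lambda_0$.

The KKT points of (OCTCC($\theta$)) are exactly the $\theta$-trajectories with $x(0)=\mathbf x_0$. Limit extremals are feasible to (OCTCC). Since $\xi_j>0$ forces $\alpha_j=\beta_j=0$, every $\theta$-multiplier satisfies

$$\mu_jG_j(z)=\nu_jH_j(z)=-\theta\xi_j,\qquad\mu_j\nu_j\ge\theta\xi_j^2,\qquad\rho(z,\eta)=2\theta|\xi|_1.\tag{2}$$

For $z\in K$, consider the conditions

$$\lambda\ge0,\qquad\rho(z,\eta)=0.\tag{3}$$

**Definition 3.2** *MPCC-MFCQ* holds at $z\in K$ if (3) and $\nabla c(z)\eta=0$ imply $\eta=0$. A trajectory with $x(0)=\mathbf x_0$ and terminal pair $(z,q)$ is *C-stationary* if $z\in K$ and $q=\nabla c(z)\eta$ for some $\eta$ that satisfies (3) and $\mu_j\nu_j\ge0$ for all $j\in\mathcal K$.

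For the linear model, these notions agree with those of [3].

We begin with the geometry of the terminal conditions. It involves neither the dynamics nor a particular relaxation. A *chart* is a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^{2n}$.

**Proposition 3.1** *There are a negligible set $\Sigma\subset\mathbb R^{2n}$ and a countable family $\mathcal C$ of charts, depending only on $c$, with the following property. Let*

$$w^r=(z^r,q^r)=(z^r,\nabla c(z^r)\eta^r)\to\bar w=(\bar z,\bar q)\notin\Sigma,\qquad\rho^r:=\rho(z^r,\eta^r)\to0.$$

*Assume that $\{\eta^r\}$ is bounded or that $c$ is real-analytic. Then, along a subsequence, there are $\gamma\in\mathcal C$ and points $v^r\to\bar v$ in its domain such that $\gamma(\bar v)=\bar w$ and*

$$|w^r-\gamma(v^r)|\le O(\rho^r)+o(|w^r-\bar w|).\tag{4}$$

***Proof*** We construct a negligible set and charts for each alternative and take the unions.

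*Part 1: bounded multipliers.* For $J\subset\{1,\dots,d\}$, let $Z_J$ be the set of all $z$ such that $c_J(z)=0$ and the gradients $\nabla c_i(z)$, $i\in J$, are linearly independent. It is a $C^1$-manifold of dimension $n-|J|$, with $Z_\varnothing=\mathbb R^n$. The orthogonal projection $P_J(z)$ onto its tangent space is locally Lipschitz in $z$. The normal bundle

$$\mathcal N_J:=\{(z,q)\mid z\in Z_J,\ P_J(z)q=0\}$$

is covered by countably many charts $(a,\zeta)\mapsto(\pi(a),\nabla c_J(\pi(a))\zeta)$, where $\pi$ is a local $C^1$-parametrization of $Z_J$. Each is a homeomorphism onto a relatively open subset of $\mathcal N_J$. We put these charts into $\mathcal C$.

Let $E_{J,i}:=\{z\in Z_J\mid c_i(z)=0\}$. Almost every point of $E_{J,i}$ is a density point of this set w.r.t. the volume of $Z_J$. We put into $\Sigma$ all $(z,q)\in\mathcal N_J$ for which $z$ belongs to some $E_{J,i}$ without being a density point of it. In the above charts, these pairs come from null sets, so they form a negligible set.

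A locally Lipschitz map on $Z_J$ that vanishes almost everywhere on $E_{J,i}$ is $o(|z-\bar z|)$ at every density point $\bar z$. Applied to $c_i$, this shows that $P_J\nabla c_i$ vanishes at all density points, and hence almost everywhere on $E_{J,i}$. Applied once more, now to $P_J\nabla c_i$, it gives

$$P_J(z)\nabla c_i(z)=o(|z-\bar z|)\quad\text{as }Z_J\ni z\to\bar z\tag{5}$$

at every density point $\bar z$ of $E_{J,i}$.

Now take a sequence as in the statement, with $\eta^r\to\bar\eta$. Then $\bar q=\nabla c(\bar z)\bar\eta$ and $\rho(\bar z,\bar\eta)=0$. Choose $J\subset\operatorname{supp}\bar\eta$ such that $\nabla c_i(\bar z)$, $i\in J$, is a basis of the span of the gradients indexed by $\operatorname{supp}\bar\eta$. Then $\bar w\in\mathcal N_J$.

For $i\in J$, we have $\bar\eta_i\ne0$, and so $c_i(z^r)=O(\rho^r)$. By the implicit function theorem, there are $\hat z^r\in Z_J$ with $|\hat z^r-z^r|=O(\rho^r)$. Consider any index $i$. If $c_i(\bar z)\ne0$, then $\eta_i^r=O(\rho^r)$. If $c_i(\bar z)=0$, then (5) applies because $\bar w\notin\Sigma$. Since $\{\eta^r\}$ is bounded and $\nabla c$ is locally Lipschitz, we obtain

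$$|P_J(\hat z^r)q^r|\le O(\rho^r)+o(|z^r-\bar z|).$$

Thus, the points $(\hat z^r,q^r-P_J(\hat z^r)q^r)\in\mathcal N_J$ converge to $\bar w$, and their coordinates $v^r$ in a chart around $\bar w$ satisfy (4).

*Part 2: analytic constraints.* Set

$$\mathcal W:=\big\{\big(z,\nabla c(z)\eta,(\eta_ic_i(z))_{i=1}^d\big)\mid z\in\mathbb R^n,\ \eta\in\mathbb R^d\big\},\qquad\Lambda:=\{w\mid(w,0)\in\operatorname{cl}\mathcal W\}.$$

The assertion is local, so we restrict $z$ to an open ball. Both sets are then definable. Let $\omega((z,q),(z',q')):=q\cdot z'-q'\cdot z$.

Call an analytic map $(w,e)=(z,q,e)$ on $Y\times(-\tau_0,\tau_0)$ a *wing* if $Y$ is open and connected, $(w,e)\in\mathcal W$ for $\tau>0$, and $e(\cdot,0)=0$. For an analytic map $\varphi$ on this domain, let $\operatorname{ord}\varphi\le\infty$ be the exponent of the largest power of $\tau$ dividing it. This number does not change when the domain is shrunk.

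After shrinking $Y$ and $\tau_0$, each $c_i\circ z$ either vanishes identically or equals $\tau^{m_i}\varphi_i$, with $\varphi_i$ analytic and nowhere zero. For $\tau>0$, we have $q\cdot\mathrm dz=\sum_i\eta_i\,\mathrm d(c_i\circ z)$ pointwise. Denote derivatives in $Y$ by $\partial_a,\partial_b$. Summing over the indices of the second kind gives

$$q\cdot\partial_az=\sum_ie_i\frac{\partial_a\varphi_i}{\varphi_i},\qquad\tau\,q\cdot\partial_\tau z=\sum_ie_i\Big(m_i+\tau\frac{\partial_\tau\varphi_i}{\varphi_i}\Big).$$

The possibly unbounded multipliers no longer appear, and both expressions have order at least $\operatorname{ord}e$. Moreover,

$$\begin{aligned}\omega(\partial_aw,\partial_bw)&=\partial_a(q\cdot\partial_bz)-\partial_b(q\cdot\partial_az),\\ \tau\,\omega(\partial_aw,\partial_\tau w)&=\partial_a(\tau\,q\cdot\partial_\tau z)-\tau\,\partial_\tau(q\cdot\partial_az).\end{aligned}$$

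Neither $\partial_a$ nor $\tau\partial_\tau$ lowers the order. Hence,

$$\operatorname{ord}\omega(\partial_aw,\partial_bw)\ge1,\qquad\operatorname{ord}\big(\tau\,\omega(\partial_aw,\partial_\tau w)\big)\ge\operatorname{ord}e.\tag{6}$$

We first show $\dim\Lambda\le n$. Let $\gamma\colon Y\to\Lambda$ be a bounded definable analytic immersion. Lemma 2.1, applied to

$$\mathcal A(v,t):=\{(w,e)\in\mathcal W\mid|w-\gamma(v)|+|e|<t\},$$

yields a wing with $w(\cdot,0)=\gamma$ on an open subset of $Y$. By (6), $\omega$ vanishes on the range of $\gamma'(v)$ there. As $\omega$ is nondegenerate, this range has dimension at most $n$.

It follows that, outside a definable set of dimension less than $n$, the set $\Lambda$ locally coincides with the graph of an analytic map over $n$ of the $2n$ coordinates. We put the lower-dimensional set into $\Sigma$. Into $\mathcal C$ we put countably many bounded definable graph parametrizations which cover the rest and have relatively open images.

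Let $S$ be the definable set of all $\bar w\in\Lambda$ such that, for every $t\in(0,1)$, some $(w,e)\in\mathcal W$ satisfies

$$|w-\bar w|+|e|<t,\qquad|e|<t\operatorname{dist}(w,\Lambda).$$

We claim $\dim S<n$. Otherwise, $S$ contains $\gamma(Y)$ for a graph parametrization $\gamma$ and an open box $Y$. Lemma 2.1 gives a wing with $w(\cdot,0)=\gamma$ and $|e|<\tau^M\operatorname{dist}(w,\Lambda)$ for $\tau>0$.

Let $\operatorname{pr}$ select the $n$ graph coordinates, so that $\operatorname{pr}\gamma(v)=v$. The map $(v,\tau)\mapsto(\operatorname{pr}w(v,\tau),\tau)$ is a local analytic diffeomorphism at $\tau=0$. After composing with its inverse, we may assume $\operatorname{pr}w(v,\tau)=v$. We still have

$$|e(v,\tau)|<\tau^M|w(v,\tau)-\gamma(v)|\qquad(\tau>0).$$

Thus, $j:=\operatorname{ord}(w-\gamma)$ satisfies $1\le j<\operatorname{ord}e$. Write $w=\gamma+\tau^jw_1+O(\tau^{j+1})$ and pick $v$ with $w_1(v)\ne0$. Since $\operatorname{pr}w_1(v)=0$, this vector is not in the range of $\gamma'(v)$. That range is $n$-dimensional and $\omega$ vanishes on it, so it equals its own $\omega$-orthogonal complement. Therefore, $\omega(\partial_a\gamma(v),w_1(v))\ne0$ for some $a$. Then

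$$\tau\,\omega(\partial_aw,\partial_\tau w)=j\tau^j\omega(\partial_a\gamma,w_1)+O(\tau^{j+1})$$

has order $j<\operatorname{ord}e$, contrary to (6). This proves the claim, and we add $S$ to $\Sigma$.

For a sequence as in the statement, we have $\bar w\in\Lambda\setminus S$, and hence $\operatorname{dist}(w^r,\Lambda)=O(\rho^r)$. Nearest points in $\Lambda$ eventually lie in one graph chart around $\bar w$, which gives (4). □

The bound $\dim\Lambda\le n$ is a real counterpart of a result of Kashiwara and Kawai [12]. Arguments with wings are standard in stratification theory, see e.g. [14].

**Definition 3.3** The state $\mathbf x_0$ is *regular* if $\mathbf x_0\notin\Psi(\Sigma\cap D)$ and, for every $\gamma\in\mathcal C$, the map $\Psi\circ\gamma$ has an invertible derivative at each preimage of $\mathbf x_0$.

**Theorem 3.1** *Almost every $\mathbf x_0\in\mathbb R^n$ is regular. Let $\mathbf x_0$ be regular, and let trajectories $y^r=(x^r,p^r)$ converge uniformly to a trajectory $\bar y$ with $\bar x(0)=\mathbf x_0$. Suppose that their terminal pairs are $(z^r,\nabla c(z^r)\eta^r)$ with $\rho(z^r,\eta^r)\to0$. If $\{\eta^r\}$ is bounded or $c$ is real-analytic, then*

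$$\|y^r-\bar y\|=O\big(|x^r(0)-\mathbf x_0|+\rho(z^r,\eta^r)\big).\tag{7}$$

***Proof*** Since $\Psi$ is locally Lipschitz, $\Psi(\Sigma\cap D)$ is a null set. Each $\Psi\circ\gamma$ is a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. Its points of nondifferentiability form a null set, whose image is null. By the area formula, the image of the points with singular derivative is null as well. As $\mathcal C$ is countable, the first assertion follows.

Let $w^r,\bar w$ be the terminal pairs and set $\delta^r:=|w^r-\bar w|$, so that $\|y^r-\bar y\|=O(\delta^r)$. If (7) fails, then along a subsequence

$$\delta^r>0,\qquad|\Psi(w^r)-\mathbf x_0|+\rho(z^r,\eta^r)=o(\delta^r).$$

Regularity gives $\bar w\notin\Sigma$. Along a further subsequence, Proposition 3.1 yields $|w^r-\gamma(v^r)|=o(\delta^r)$, where $v^r\to\bar v$ and $\gamma(\bar v)=\bar w$. Hence, $|\Psi(\gamma(v^r))-\mathbf x_0|=o(\delta^r)$. The derivative of $\Psi\circ\gamma$ at $\bar v$ is invertible, so $|v^r-\bar v|=o(\delta^r)$. We arrive at the contradiction

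$$\delta^r\le|w^r-\gamma(v^r)|+|\gamma(v^r)-\gamma(\bar v)|=o(\delta^r).\qquad\square$$

***Remark 3.1*** Theorem 3.1 requires neither feasibility of $z^r$ nor sign conditions on $\eta^r$. It can therefore be applied to inexact solutions and to other relaxation schemes. One integrates (1) backwards from the computed terminal state and multipliers, and then measures the gap and the deviation from $\mathbf x_0$.

We return to Scholtes' scheme.

**Assumption 3.1** At least one of the following conditions holds.

(a) MPCC-MFCQ is valid at every point of $K$.

(b) The maps $g,G,H$ are real-analytic.

**Lemma 3.1** *Let Assumption 3.1 hold and fix $R>0$.*

1. *There are $C,\varepsilon,\theta_0>0$ such that $\theta|\xi|_1\le C\theta^\varepsilon$ for all $\theta\le\theta_0$ and all $\theta$-multipliers of pairs $w$ with $|w|\le R$. In case (a), we can take $\varepsilon=1/2$, we have $|\eta|\le C$, and the standard MFCQ holds at all $z\in K_\theta$ with $|z|\le R$.*
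2. *If $\theta^r\downarrow0$ and $w^r\in\Lambda_{\theta^r}$ converge to $\bar w$, then any associated multipliers satisfy $\theta^r|\xi^r|_1=O(|z^r-\bar z|)$.*
3. *In case (a), all limit extremals are C-stationary. Moreover, $\Lambda_0$ contains every pair $(z,q)$ in which $q$ is a limiting normal to $K$ at $z\in K$.*

***Proof*** *Case (a).* The bound on $\eta$ follows the argument in [3,11]. If it fails, there are $\theta^r\downarrow0$ and bounded $w^r$ such that $|\eta^r|\to\infty$, $z^r\to\bar z\in K$, and $\eta^r/|\eta^r|\to\hat\eta\ne0$. By (2),

$$\theta|\xi|_1\le k\sqrt\theta\,|\eta|.\tag{8}$$

Hence, $\rho(z^r,\eta^r)/|\eta^r|\to0$. So $\hat\eta$ satisfies (3) and $\nabla c(\bar z)\hat\eta=0$, contrary to MPCC-MFCQ. Now (8) gives $\varepsilon=1/2$.

The $\theta$-multipliers of $(z,0)$ form a cone, so the bound forces $\eta=0$ for each of them. By (2), then $\xi=0$, and thus $\alpha=\beta=0$. This is MFCQ.

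Assertion 2 follows from $\theta\xi_j\le|\eta|\min\{G_j(z),H_j(z)\}$, because the minimum vanishes at $\bar z\in K$. C-stationarity follows by passing to the limit in (2) with bounded multipliers.

Finally, let $q$ be a proximal normal to $K$ at $z$. Fix $t>0$ such that $z$ is the unique nearest point to $z+tq$ in $K$. Nearest points $z_\theta$ in $K_\theta$ converge to $z$ as $\theta\downarrow0$. By MFCQ, $(z_\theta,q+(z-z_\theta)/t)\in\Lambda_\theta$ for small $\theta$. Thus, $(z,q)\in\Lambda_0$. Closedness of $\Lambda_0$ extends this to limiting normals.

*Case (b).* Suppose that assertion 2 fails. Curve selection gives an analytic curve $(z,q,\theta)(\tau)$ starting at $(\bar w,0)$ such that, for $\tau>0$, we have $\theta(\tau)>0$ and some $\theta(\tau)$-multiplier satisfies

$$|z-\bar z|<\tau^M\theta|\xi|_1.\tag{9}$$

Along the curve, the functions $g_i$, $-G_j$, $-H_j$, and $G_jH_j-\theta$ are nonpositive for $\tau>0$. Whenever one of them has a positive multiplier, it attains its maximum zero, so its derivative vanishes. Consequently,

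$$q\cdot z'=|\xi|_1\,\theta'.$$

Analyticity gives $\theta/\theta'=O(\tau)$ and $\tau|z'|=O(|z-\bar z|)$. Hence, $\theta|\xi|_1=O(|z-\bar z|)$, which contradicts (9).

By assertion 2 and compactness, the supremum of $\theta|\xi|_1$ over $|w|\le R$ tends to zero with $\theta$. It is a definable function of $\theta$, and therefore $O(\theta^\varepsilon)$ for some $\varepsilon>0$. □

The next theorem determines the error up to constant factors.

**Theorem 3.2** *Let Assumption 3.1 hold, let $\mathbf x_0$ be regular, and fix $R>0$. Only finitely many limit extremals have norm at most $R$. Furthermore, there are $C,\delta>0$ with the following property. For $\theta\le\delta$, let $y$ be a $\theta$-trajectory with multiplier $(\lambda,\alpha,\beta,\xi)$, $\|y\|\le R$, and $|x(0)-\mathbf x_0|\le\delta$. Then some limit extremal $\bar y$ with $\|\bar y\|\le R$ satisfies*

$$C^{-1}\big(|x(0)-\mathbf x_0|+\theta|\xi|_1\big)\le\|y-\bar y\|\le C\big(|x(0)-\mathbf x_0|+\theta|\xi|_1\big).\tag{10}$$

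***Proof*** Suppose that the second assertion has a counterexample $y^r$ for $C=r$ and $\delta=1/r$, for every $r\in\mathbb N$. A subsequence converges uniformly to a limit extremal $\bar y$ with $\|\bar y\|\le R$. By (2) and Lemma 3.1, Theorem 3.1 applies and yields the upper bound with a fixed constant. Lemma 3.1(2) and $|x^r(0)-\mathbf x_0|\le\|y^r-\bar y\|$ yield the lower bound with a fixed constant. This is a contradiction for large $r$.

If the first assertion fails, there are limit extremals $\bar y^r\to\bar y$ with $\bar y^r\ne\bar y$. By the definition of $\Lambda_0$, the openness of $D$, and Lemma 3.1(1), we find $\theta^r\downarrow0$ and $\theta^r$-trajectories $y^r$ with

$$\|y^r-\bar y^r\|+\theta^r|\xi^r|_1\le\tfrac1r\|\bar y^r-\bar y\|.$$

Theorem 3.1 gives $\|y^r-\bar y\|=o(\|\bar y^r-\bar y\|)$, which contradicts the triangle inequality. □

In particular, under MPCC-MFCQ and for regular $\mathbf x_0$, the KKT points of (OCTCC($\theta$)) with $\|y\|\le R$ lie within $O(\sqrt\theta)$ of a finite set of C-stationary points.

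## 4 Discretization and examples

### 4.1 Discretization schemes

Throughout this section, $F_0,F_1,\ell,\mathbf u_{\mathrm d}$ are of class $C^\infty$ on $\mathbb R\times\mathbb R^n$. No further smoothness of the terminal data is assumed. Let $N\ge2$, $h:=T/N$, and $t_s:=sh$. We consider two discretizations of (OCTCC($\theta$)), both with the constraints $x_0=\mathbf x_0$ and $x_N\in K_\theta$.

**The trapezoidal rule.** As in [3], there is one control $u_s\in U$ per node. We abbreviate $F(t_s,x_s,u_s)$ by $F[s]$, and likewise for $L$. The objective and the dynamics are

$$f(x_N)+\frac h2\sum_{s=0}^{N-1}\big(L[s]+L[s+1]\big),\qquad x_s+\frac h2\big(F[s]+F[s+1]\big)-x_{s+1}=0.$$

Set $\kappa:=2$ if $U$ is a polyhedron, which includes $U=\mathbb R^m$, and $\kappa:=1$ otherwise.

Let $\pi_s$ be the multiplier of the $s$-th equation. Put $P_0:=\pi_0$, $P_N:=\pi_{N-1}$, and $P_s:=(\pi_{s-1}+\pi_s)/2$ for $0<s<N$. Stationarity w.r.t. $u_s$ means $u_s=u^*(t_s,x_s,P_s)$. Write $W_s=(W_s^x,W_s^p):=V(t_s,x_s,P_s)$. Stationarity w.r.t. the states reads

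$$\pi_s-\pi_{s-1}=hW_s^p\quad(0<s<N),\qquad\pi_{N-1}+\tfrac h2W_N^p=\nabla f(x_N)+\nabla c(x_N)\eta.$$

Define $p_0:=P_0-\frac h2W_0^p$, $p_N:=P_N+\frac h2W_N^p$, and $p_s:=P_s$ otherwise. Then $y_s:=(x_s,p_s)$ satisfies

$$\begin{gathered}y_{s+1}=y_s+\tfrac h2(W_s+W_{s+1}),\\ P_0=p_0+\tfrac h2W_0^p,\qquad P_N=p_N-\tfrac h2W_N^p,\qquad P_s=p_s\quad(0<s<N).\end{gathered}\tag{11}$$

Conversely, the multipliers are recovered from (11) by $\pi_s=p_s+\frac h2W_s^p$. We call the pairs $(x_s,P_s)$ the stage values.

**Runge–Kutta schemes.** Apply a scheme with coefficients $a_{ij}$ and weights $b_i>0$, $\sum_ib_i=1$, to the state equation and the running cost. Each stage has its own control in $U$, and the stage times are $t_s+h\sum_ja_{ij}$. By Hager's transformation [10], the discrete state, adjoint, and control conditions are equivalent to the partitioned Runge–Kutta method for (1) with weights $b_i$, coefficients $a_{ij}$ for $x$, and coefficients $b_j-b_ja_{ji}/b_i$ for $p$.

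If $U=\mathbb R^m$, let $\kappa$ be the order of this partitioned method. It is known as the order of the scheme for optimal control, see [4,10]. For other sets $U$, let $\kappa:=1$.

We refer to (11) and to the partitioned method as the *discrete system*. In both cases, a discrete KKT point is a solution of the discrete system with

$$x_0=\mathbf x_0,\qquad\big(x_N,\,p_N-\nabla f(x_N)\big)\in\Lambda_\theta.$$

A solution is *$R$-bounded* if all its state-adjoint pairs, at nodes and stages, have norm at most $R$.

**Lemma 4.1** *For each $R>0$, there are $C,h_0>0$ such that the following holds for $h\le h_0$.*

1. *For every $R$-bounded solution of the discrete system, there is a trajectory $y$ with $\|y\|\le R+1$ and*
$$y(T)=y_N,\qquad\max_s|y_s-y(t_s)|\le Ch^\kappa.\tag{12}$$
2. *For every trajectory $y$ with $\|y\|\le R$, there is an $(R+1)$-bounded solution of the discrete system that satisfies (12) and depends continuously on $y(T)$.*

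***Proof*** Multiply $V$ by a smooth, compactly supported function of $y$ that equals one for $|y|\le R+1$. The new field is bounded and Lipschitz in $(t,y)$ on bounded time intervals. For small $h$, the contraction principle shows that the discrete system for this field has a unique backward solution for each $y_N$, depending continuously on $y_N$. Stage values differ from the neighboring nodal values by $O(h)$.

It suffices to prove (12) for the new field, uniformly in $|y_N|\le R$. Indeed, if one of the two solutions is bounded by $R$, the other is then bounded by $R+1$, and the cutoff has no effect.

The backward steps have Lipschitz constant $1+O(h)$. By the discrete Gronwall lemma, we only need to show that the local errors sum to $O(h^\kappa)$. For $\kappa=1$, this holds because $\dot y$ is Lipschitz. For Runge–Kutta schemes with $U=\mathbb R^m$, the field is smooth, and the claim follows from the definition of $\kappa$.

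It remains to treat the trapezoidal rule with polyhedral $U$. Replacing $P_0,P_N$ by $p_0,p_N$ in (11) changes two steps by $O(h^2)$ each. The function

$$\psi(t):=\mathbf u_{\mathrm d}(t,x(t))-\sigma^{-1}F_1(t,x(t))^\top p(t)$$

is uniformly bounded in $C^{1,1}$. The map $\Pi_U$ is piecewise affine, so each of its components is a difference of convex Lipschitz functions, see [21]. For any convex Lipschitz function $\phi$,

$$\phi(\psi(t+\tau))+\phi(\psi(t-\tau))\ge2\phi\Big(\frac{\psi(t+\tau)+\psi(t-\tau)}2\Big)\ge2\phi(\psi(t))-C\tau^2.$$

Hence, $\phi\circ\psi$ is Lipschitz and semiconvex, and its derivative has uniformly bounded variation (compare [19] for the positive part). The same is then true for the control $\Pi_U\circ\psi$. The right-hand side of the differential equation is affine in the control, with smooth coefficients. Thus, $\ddot y$ has uniformly bounded variation.

The trapezoidal error for $\int_{t_s}^{t_{s+1}}\dot y$ is at most $h^2/8$ times the variation of $\ddot y$ on $(t_s,t_{s+1})$. These errors sum to $O(h^2)$. □

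### 4.2 Error estimates

We can now prove the main result.

**Theorem 4.1** *Let Assumption 3.1 hold, and use one of the schemes of Sect. 4.1 with smooth dynamics and running cost. For every regular $\mathbf x_0$, and hence for almost every $\mathbf x_0$, and for every $R>0$, there are $C,\delta>0$ and a finite set $\mathcal E$ of limit extremals with the following property. If $\theta,h\le\delta$, then every $R$-bounded discrete KKT point satisfies*

$$C^{-1}\theta|\xi|_1\le\max_s|y_s-\bar y(t_s)|\le C\big(h^\kappa+\theta|\xi|_1\big)\tag{13}$$

*for some $\bar y\in\mathcal E$. The upper bound also holds for the error of the controls $u^*(t_s,y_s)$.*

*In case (a), all elements of $\mathcal E$ are C-stationary, and the error is $O(h^\kappa+\sqrt\theta)$. In case (b), it is $O(h^\kappa+\theta^\varepsilon)$ for some $\varepsilon>0$.*

***Proof*** Let $\mathcal E$ be the set of limit extremals of norm at most $R+1$, which is finite by Theorem 3.2. The trajectory $y$ from Lemma 4.1(1) satisfies $y(T)=y_N$. It is therefore a $\theta$-trajectory with the same multiplier as the discrete KKT point. Since $|x(0)-\mathbf x_0|\le Ch^\kappa$, Theorem 3.2 applies for small $\delta$. The upper bound follows from (10) and (12).

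Gronwall's lemma gives $\|y-\bar y\|\le C|y_N-\bar y(T)|$, so (10) also yields the lower bound. The control estimate holds because $u^*$ is locally Lipschitz. The remaining statements follow from Lemma 3.1. □

For the trapezoidal rule, $u^*(t_s,y_s)$ equals the computed control at all interior nodes. If $\xi$ stays bounded, (13) gives the rate $O(h^\kappa+\theta)$. This is consistent with [3, Table 1], where the objective gap is roughly linear in $\theta$ and nearly independent of the mesh.

For analytic constraints there is a converse. It shows in particular that the discrete problems are feasible whenever a limit extremal exists, although no controllability is assumed.

**Theorem 4.2** *In the setting of Sect. 4.1, let $g,G,H$ be real-analytic. For almost every $\mathbf x_0$ and every limit extremal $\bar y$, there are $R,C,\delta>0$ such that, for all $\theta,h\le\delta$, some $R$-bounded discrete KKT point satisfies (13) with this $\bar y$.*

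***Proof*** By (2) and Lemma 3.1, $\Lambda_0$ is contained in the set $\Lambda$ from the proof of Proposition 3.1. Let $\gamma$ be one of the graph charts constructed there. The set $Y_0:=\gamma^{-1}(\Lambda_0)$ is definable, so its boundary is a null set.

For $v\in Y_0$, the definable function $\theta\mapsto\min\{1,\operatorname{dist}(\gamma(v),\Lambda_\theta)\}$ has lower limit zero as $\theta\downarrow0$. Hence, it tends to zero. Apply Lemma 2.1 on the interior of $Y_0$ to

$$\mathcal A(v,\theta):=\big\{w\in\Lambda_\theta\mid|w-\gamma(v)|<\min\{1,\operatorname{dist}(\gamma(v),\Lambda_\theta)+\theta\}\big\}.$$

Near almost every $\bar v\in Y_0$, we obtain a map $\Gamma(v,\theta):=\zeta(v,\theta^{1/M})$ that is continuous up to $\theta=0$ and satisfies

$$\Gamma(v,0)=\gamma(v),\qquad\Gamma(v,\theta)\in\Lambda_\theta\quad(\theta>0).$$

Let $\mathbf x_0$ be regular and outside the images under the maps $\Psi\circ\gamma$ of the exceptional points. This excludes only a null set.

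The terminal pair of $\bar y$ is then $\gamma(\bar v)$ for a nonexceptional $\bar v$, and $Q:=(\Psi\circ\gamma)'(\bar v)$ is invertible. For $w$ near $\gamma(\bar v)$, Lemma 4.1(2) provides a discrete solution with terminal pair $w$, which is $R$-bounded for $R:=\|\bar y\|+2$. Its initial state $\Psi_h(w)$ is continuous in $w$, and $|\Psi_h-\Psi|\le Ch^\kappa$. Consider

$$\Phi(v):=v-Q^{-1}\big(\Psi_h(\Gamma(v,\theta))-\mathbf x_0\big).$$

Choose $\varrho>0$ so small that

$$\big|v-\bar v-Q^{-1}(\Psi(\gamma(v))-\mathbf x_0)\big|\le\varrho/2\qquad\text{for }|v-\bar v|\le\varrho.$$

For small $\theta$ and $h$, the continuous map $\Phi$ sends this ball into itself. Brouwer's theorem gives a fixed point, which defines a discrete KKT point.

By Theorem 4.1, this point satisfies (13) with an element of the finite set $\mathcal E$. If $\varrho$, $\theta$, and $h$ are small enough, that element must be $\bar y$. □

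If MPCC-MFCQ also holds on $K$, Lemma 3.1(3) shows that Theorem 4.2 covers every solution of the maximum principle in normal form, with transversality expressed by the limiting normal cone. The rate is then $O(h^\kappa+\sqrt\theta)$.

For the linear model, the bound on the adjoints comes for free.

**Corollary 4.1** *Consider the linear model with smooth $\mathbf x_{\mathrm d},\mathbf u_{\mathrm d}$ and the trapezoidal rule. Let MPCC-MFCQ hold on $K$, and let $\mathbf x_0$ be regular.*

1. *In Theorem 4.1, $R$-boundedness may be replaced by $h\sum_s|u_s|^2\le R$.*
2. *For small $\theta,h$, the discrete problem has global minimizers. Each of them is a KKT point and satisfies $\max_s|y_s-\bar y(t_s)|\le C(h^2+\sqrt\theta)$, where the state and control of $\bar y$ solve* (OCTCC) *globally and $C$ does not depend on $\theta,h$.*

***Proof*** Both (1) and (11) are affine. A solution of the homogeneous version of (1) satisfies

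$$\frac{\mathrm d}{\mathrm dt}(p\cdot x)=-|x|^2-\sigma^{-1}|\mathbf B^\top p|^2.$$

If $x(0)=x(T)=0$, then $x=0$ and $\mathbf B^\top p=0$, and controllability gives $p=0$. Hence, $x(0)$ is an invertible affine function of $p(T)$ for fixed $x(T)$. By (12), the coefficients of its discrete counterpart converge as $h\to0$.

Thus, for small $h$ and every $z$, system (11) has a unique solution with $x_0=\mathbf x_0$ and $x_N=z$. It converges to the corresponding trajectory, locally uniformly in $z$. A bound on $h\sum_s|u_s|^2$ bounds $x_N$ by the discrete Gronwall lemma, so assertion 1 follows.

By strict convexity, these solutions uniquely solve the discrete and continuous problems with fixed endpoint $z$. The minimal running costs $\phi_h(z)$ and $\phi(z)$ are quadratic polynomials. We have $\nabla\phi_h(z)=-p_N$, and $\phi_h\to\phi$ locally uniformly. Since $\sigma>0$, the Hessian of $\phi$ is positive definite, so the functions $\phi_h+f$ are uniformly coercive for small $h$.

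Their minimizers over $K_\theta$ therefore exist and are bounded. Because $K\subset K_\theta$ and $\bigcap_\theta K_\theta=K$, they accumulate only at minimizers of $\phi+f$ over $K$ as $\theta,h\to0$. By the MFCQ statement of Lemma 3.1, they define discrete KKT points, and Theorem 4.1 applies. Since $\mathcal E$ is finite, for small $\theta,h$ only those elements of $\mathcal E$ occur whose terminal states are such accumulation points. These elements are globally optimal. □

***Remark 4.1*** In [3], the initial state is fixed at zero. For the linear model, genericity can be moved to the targets. By controllability, there are smooth solutions $(x^b,u^b)$ of the state equation, linear in $b\in\mathbb R^n$, with $x^b(0)=b$ and $x^b(T)=0$. Replacing the targets by $(\mathbf x_{\mathrm d}-x^b,\mathbf u_{\mathrm d}-u^b)$ turns trajectories $(x,p)$ into $(x-x^b,p)$, and hence $\Psi$ into $\Psi-b$. So the state $0$ is regular for almost every member of an $n$-parameter affine family through any given pair of smooth targets.

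***Remark 4.2*** The results cover mixed constraints $\mathbf Cx+\mathbf Du\le\mathbf d(t)$ of the type used in [2,15], provided that $\mathbf d$ is smooth and $\mathbf D$ has full row rank. The substitution $u=\tilde u-\mathbf D^\dagger(\mathbf Cx-\mathbf d(t))$ turns them into $\mathbf D\tilde u\le0$. It changes only $F_0$ and $\mathbf u_{\mathrm d}$, and it commutes with both discretizations.

### 4.3 Examples

Let $\dot x=u$, $U=\mathbb R^n$, $T=\sigma=1$, $\ell=0$, and $\mathbf u_{\mathrm d}=0$. We use the single complementarity pair $G(z)=z_1$, $H(z)=z_2$. The adjoint is the constant $\mathbf x_0-z$, and all our schemes are exact. The KKT condition reduces to

$$\mathbf x_0-z=\nabla f(z)+\nabla c(z)\eta.$$

In all three examples, the gradients of the constraint functions are linearly independent everywhere.

**Example 4.1 (The rate $\sqrt\theta$ is sharp).** Let $n=2$, $f=0$, and $\mathbf x_0=b$ with $b_1,b_2>0$. The C-stationary terminal states are $0$, $(b_1,0)$, and $(0,b_2)$. For small $z_1>0$, let $z_2$ be the small root of

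$$z_2(b_2-z_2)=z_1(b_1-z_1).$$

Then $z$ is a KKT point for $\theta=z_1z_2$, with $\xi=(b_1-z_1)/z_2$. Since $z_2/z_1\to b_1/b_2$, its error is of exact order $\sqrt\theta$. This happens on an open set of initial states.

**Example 4.2 (Exceptional initial states occur).** Let $n=2$, $f(z)=-z_2-\frac12z_1^2-\frac12|z|^2$, and $\mathbf x_0=0$. The only C-stationary terminal state is $0$. The point $z=(\theta^{1/3},\theta^{2/3})$ is a KKT point with $\xi=\theta^{-1/3}$. Its error is of order $\theta^{1/3}$, whereas $\theta\xi=\theta^{2/3}$. Thus, both (13) and the rate $\sqrt\theta$ fail at this initial state, even for polynomial data.

**Example 4.3 (Lipschitz gradients are needed).** Fix $\varepsilon\in(0,1)$ and set $r_j:=4^{-j}$. Let $\chi$ be smooth, supported in $(1/2,2)$, and equal to one near $1$. Take $n=4$, $f=0$, and the additional constraint $g(z):=z_4-\varphi(z_1,z_3)\le0$, where

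$$\varphi(z_1,z_3):=\sum_{j\ge1}\chi(z_1/r_j)\,r_j^{1+\varepsilon}\sin(z_3/r_j).$$

The summands have disjoint supports and uniformly bounded $C^{1,\varepsilon}$-norms. Hence, $g\in C^{1,\varepsilon}$, and $\varphi$ and $\nabla\varphi$ vanish for $z_1=0$.

Let $\mathbf x_0=b$ with $b_1,b_2,b_4>0$. Put $z_1=r_j$, and choose $z_2,\theta,\xi$ as in Example 4.1, so that $\theta$ is of order $r_j^2$. Set $z_4=\varphi(r_j,z_3)$ and $\lambda=b_4-z_4$. Since $\partial_1\varphi(r_j,\cdot)=0$, the only remaining KKT equation is

$$z_3-b_3=\big(b_4-\varphi(r_j,z_3)\big)\,r_j^\varepsilon\cos(z_3/r_j).$$

For large $j$, the interval $b_3+[b_4r_j^\varepsilon/4,\,b_4r_j^\varepsilon/2]$ contains a full period of the cosine. By the intermediate value theorem, it contains a solution.

On the other hand, C-stationary points with $z_1=0$ satisfy $z_3=b_3$. There are none with small $z_1>0$, because they would satisfy $b_1-z_1=-\lambda\partial_1\varphi$ with bounded $\lambda$. The error is therefore at least of order $\theta^{\varepsilon/2}$ along a sequence $\theta\downarrow0$, for an open set of initial states. In particular, no fixed power rate holds for the whole class of $C^1$ data considered in [3].

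## 5 Conclusions

For almost every initial state, the nonconvexity of terminal complementarity constraints does not reduce the order of the discretizations considered here. Among KKT points with bounded states and adjoints, the relaxation adds an error comparable to $\theta|\xi|_1$. Under MPCC-MFCQ, this quantity is $O(\sqrt\theta)$, so the choice $\theta=h^{2\kappa}$ gives a total error of $O(h^\kappa)$. For analytic terminal constraints, the estimate in terms of $\theta|\xi|_1$ needs no constraint qualification.

Our constants are not explicit, and we have not studied their dependence on the initial state. Pure state constraints and sequences with unbounded adjoints are not covered, since the proof relies on a locally Lipschitz shooting map near a limiting trajectory.
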